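\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\rline}{{\mathbb R}}
\newcommand{\tline}{{\mathbb T}}
\newcommand{\Ascr}{{\mathcal A}}
\newcommand{\Bscr}{{\mathcal B}}
\newcommand{\Cscr}{{\mathcal C}}
\newcommand{\Dscr}{{\mathcal D}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf Motion planning for parabolic equations using\\[1ex]
finite differences: a short proof by shooting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Chatterjee and Natarajan proved that inputs designed by flatness for
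finite-difference approximations of a linear boundary controlled 1D
parabolic equation converge, and that their limit steers the equation
between two prescribed states. We give a short, self-contained proof of this
theorem. As in their work, the two states satisfy analytic-type estimates and
compatibility conditions at the uncontrolled boundary, and the flat output
has Gevrey order less than two. The coefficients of the discrete input are
the Taylor coefficients of a polynomial, which is computed by Euler's method
for a second-order ODE containing a complex parameter. A single error
estimate for that method, followed by Cauchy's inequality, bounds all these
coefficients and identifies their limits. No convergence theory for the
semi-discrete evolution is needed. The proof allows coefficients of bounded
variation in place of piecewise $C^1$ coefficients, the diffusion coefficient
being bounded away from zero. It also shows that the inputs converge in every
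$C^m$ norm at first order in the step size, and this order cannot be improved
in general.
\end{abstract}

\section{Introduction}\label{sec1}

Many operations on diffusion processes, a change of set point for instance,
call for a boundary input that moves a partial differential equation (PDE)
from one profile to another in a prescribed time. Flatness reduces this task
to interpolation. The state and the input are parameterized by the
derivatives of one scalar function, the flat output, and the two profiles
prescribe these derivatives at the ends of the time interval. This paper
concerns linear 1D parabolic PDEs, and the convergence of the inputs obtained
when flatness is applied to their finite-difference approximations.

One way of using flatness works with the PDE itself. In \cite{LMR} the state
of the heat equation is expanded in powers of the spatial variable. Generating
functions adapted to variable coefficients replace these powers in \cite{LM}.
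Martin, Rosier and Rouchon \cite{MRR} define the generating functions through
Cauchy problems and obtain null controllability for a large class of
measurable coefficients.

A second way is to discretize in space, apply flatness to the resulting ODE
to get an input $f_n$, and let the number $n$ of grid points grow. This was
done for the heat equation in \cite{OS} and for certain quasilinear equations
in \cite{UMK}. Chatterjee and Natarajan \cite[Theorem 5.4]{CN} justified it
for piecewise $C^1$ coefficients: $f_n$ converges in $C^1$ and the limit
performs the transfer. Their proof establishes an energy estimate uniform in
$n$, and then the convergence of semi-discrete solutions, both in $L^2$ and at
the boundary. An $n$-step correction procedure compares the discrete and
continuous endpoint states. The coefficients of $f_n$ are bounded by
induction, and their convergence is deduced from a subsequence argument and
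the Laplace transform. The convergence theory for the semi-discrete solutions
has since been extended to an integro-differential equation in \cite{CN2}. We
know of no other proof of their theorem.

The proof given here uses none of these steps. Read from left to right, the
finite-difference equations are a variant of Euler's method in the
\emph{spatial} variable. We feed this method the flat output $e^{st}$, with
$s$ complex, and show that its error is at most $he^{c\sqrt{|s|}}$ for
$|s|\geq1$, where $h$ is the step size. By Cauchy's inequality, the
coefficients of $f_n$ then converge to those of the input given by generating
functions. That input performs the transfer because its trajectory is an
explicit series. We obtain the whole of \cite[Theorem 5.4]{CN}, under weaker
hypotheses and with the error bound $O(h)$. The results in \cite{CN} on
semi-discrete solutions with general inputs and on the numerical null control
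of piecewise continuous states are separate statements and are not treated
here.

Several ingredients are borrowed. The generating functions, their factorial
decay and the series for the trajectory follow \cite{LM,MRR}. Power series in
the spectral parameter are a standard tool for Sturm--Liouville equations, see
\cite{KP}, and Lemma \ref{lm:taylor} is a generalized Taylor formula of the
kind introduced in \cite{Del}. The flat output is constructed as in
\cite{CN}, where a recursion in the spatial index is also used to bound the
coefficients of $f_n$. Summing local errors is the textbook way to analyze a
one-step method \cite{HNW}. Our contribution is the comparison of the discrete
and continuous parameterizations in Proposition \ref{pr:main}, and the
observation that it makes the analysis of the semi-discrete evolution
unnecessary. Apart from elementary analysis, we take as known only the
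semigroup that defines the state trajectory and the existence of Gevrey
cut-off functions.

Section \ref{sec2} states the problem and describes its solution. Section
\ref{sec3} expands the initial and final states in generating functions, and
Section \ref{sec4} contains the error estimate. The main theorem is proved in
Section \ref{sec5}. An example in Section \ref{sec6} shows that the order of
convergence is exact.

\medskip
{\em Notations and definitions}: We write $L^2$ and $H^2$ for $L^2(0,1)$ and
$H^2(0,1)$, and regard elements of $H^2$ as $C^1$ functions on $[0,1]$. For a
function $F$ defined at every point of $[0,1]$, $\Var_I F$ is its total
variation on the interval $I$, and $\|F\|_{BV}=\sup|F|+\Var_{[0,1]}F$. This
norm satisfies $\|F_1F_2\|_{BV}\leq\|F_1\|_{BV}\|F_2\|_{BV}$. The Gevrey class
$G_\alpha[0,T]$ consists of the $y\in C^\infty[0,T]$ for which there is a
$D>0$ with $\|y^{(k)}\|_{C[0,T]}\leq D^{k+1}(k!)^\alpha$ for all $k\geq0$. The
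letter $c$ denotes a positive constant which depends only on the coefficients
in \eqref{eq:pde}-\eqref{eq:bc} and may change at each occurrence.

\section{Problem and solution}\label{sec2}

The control system is
\begin{align}
 &u_t=\theta(x)u_{xx}+\sigma(x)u_x+\lambda(x)u,
   \qquad x\in(0,1),\ t>0, \label{eq:pde}\\
 &\alpha_0u_x(0,t)+\beta_0u(0,t)=0,\qquad
   \alpha_1u_x(1,t)+\beta_1u(1,t)=f(t). \label{eq:bc}
\end{align}
Throughout, $\theta,\sigma,\lambda:[0,1]\to\rline$ have bounded variation,
$\inf\theta>0$, and $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ are nonzero
vectors in $\rline^2$. This includes the piecewise $C^1$ coefficients of
\cite{CN}. For $w\in H^2$ put
\begin{align*}
 \Ascr w&=\theta w''+\sigma w'+\lambda w, &
 \Bscr_0w&=\alpha_0w'(0)+\beta_0w(0),\\
 \Cscr w&=\alpha_0w(0)-\beta_0w'(0), &
 \Bscr_1w&=\alpha_1w'(1)+\beta_1w(1).
\end{align*}
The operator $\Ascr$ is bounded from $H^2$ to $L^2$, and the three functionals
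are bounded on $H^2$. On the domain
$\Dscr(\Ascr)=\{w\in H^2\mid\Bscr_0w=\Bscr_1w=0\}$, $\Ascr$ is a regular
Sturm--Liouville operator with separated boundary conditions. It is therefore
self-adjoint and bounded above for the equivalent inner product on $L^2$ with
weight $\theta^{-1}\exp\int_0^x\sigma/\theta$, see \cite{Zet}, and generates
an analytic semigroup $\tline$ on $L^2$. Fix $\nu\in H^2$ with $\Bscr_0\nu=0$
and $\Bscr_1\nu=1$, for instance a suitable monomial. As in \cite{CN}, the
state trajectory for an initial state $u_0$ and a smooth input $f$ is
\begin{equation}\label{eq:mild}
 u(t)=\tline_t[u_0-\nu f(0)]
 +\int_0^t\tline_{t-t'}\big[\Ascr\nu f(t')-\nu\dot f(t')\big]\dd t'+\nu f(t).
\end{equation}

\begin{framed}
\begin{problem}\label{prob}
Let $T>0$. Suppose that, for some $M>0$, both $w=u_0$ and $w=u_T$ satisfy
\begin{equation}\label{eq:adm}
 \Ascr^kw\in H^2,\qquad \Bscr_0\Ascr^kw=0,\qquad
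 \|\Ascr^kw\|_{L^2}\leq M^{k+1}k!\qquad\forall\,k\geq0.
\end{equation}
Find an input $f\in C^\infty[0,T]$ for which the trajectory \eqref{eq:mild}
satisfies $u(T)=u_T$.
\end{problem}
\end{framed}

Every pair of states allowed in \cite[Problem 2.1]{CN} satisfies
\eqref{eq:adm}, steady states in particular. That problem also requires
$u_0''$ and $u_T''$ to be piecewise $C^1$ and $\Bscr_1\Ascr^kw=0$ for
$k\geq1$. We will not need these conditions.

\subsection{Solution to the motion planning problem}\label{sec2.1}

We use exactly the discretization of \cite[Section 2.1]{CN}, written here row
by row. Let $h=1/(n+1)$, $x_j=jh$ and
\[
 r_0=\frac{\alpha_0}{3\alpha_0-2h\beta_0},\qquad
 r_1=\frac{\alpha_1}{3\alpha_1+2h\beta_1},\qquad
 q_0=\frac{-\beta_0}{\alpha_0-h\beta_0}.
\]
We write $n\gg1$ to mean that $n\geq2$ is so large that these denominators and
$\alpha_1+h\beta_1$ are nonzero and $r_0,r_1\in[0,\frac12]$. This holds for
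all large $n$, since each $r_i$ is either zero or tends to $\frac13$. The
semi-discrete system, with state $(v_1,\ldots,v_n)$ and input $f_n$, is
\begin{equation}\label{eq:ode}
 \dot v_j=\theta(x_j)\Delta_j+\sigma(x_j)p_j+\lambda(x_j)v_j,
 \qquad 1\leq j\leq n,
\end{equation}
where $p_1=q_0v_1$, $p_j=(v_j-v_{j-1})/h$ for $2\leq j\leq n$, and
\begin{align*}
 h^2\Delta_1&=(4r_0-2)v_1+(1-r_0)v_2,\\
 h^2\Delta_j&=v_{j-1}-2v_j+v_{j+1},\qquad 1<j<n,\\
 h^2\Delta_n&=(1-r_1)v_{n-1}+(4r_1-2)v_n+\frac{2hf_n}{3\alpha_1+2h\beta_1}.
\end{align*}
Its flat output is $y=(\alpha_0-q_0\beta_0)v_1$. Indeed, given a smooth $y$,
we can solve the equations \eqref{eq:ode} successively for $v_2,\ldots,v_n$
and $f_n$. This gives real constants $d_{j,k}$ and $a_{n,k}$, independent of
$y$, such that
\begin{equation}\label{eq:param}
 v_j=\sum_{k=0}^{j-1}d_{j,k}y^{(k)},\qquad
 f_n=\sum_{k=0}^na_{n,k}y^{(k)}.
\end{equation}
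We set $d_{j,k}=0$ for $k\geq j$ and $a_{n,k}=0$ for $k>n$. The dependence of
$v_j$ and $d_{j,k}$ on $n$ is not displayed.

To solve Problem \ref{prob}, choose $\alpha\in(1,2)$ and $y\in G_\alpha[0,T]$
with
\begin{equation}\label{eq:ends}
 y^{(k)}(0)=\Cscr\Ascr^ku_0,\qquad y^{(k)}(T)=\Cscr\Ascr^ku_T
 \qquad\forall\,k\geq0,
\end{equation}
and compute $f_n$ from \eqref{eq:param}. Theorem \ref{th:main} states that
such a $y$ exists, that $f_n$ converges, and that the limit is a solution.

\section{Generating functions and the endpoint states}\label{sec3}

For $g\in L^2$, let $Vg\in H^2$ be the unique solution of the linear Cauchy
problem $\Ascr w=g$, $w(0)=w'(0)=0$. Define $\varphi_0\in H^2$ by
\begin{equation}\label{eq:phi0}
 \Ascr\varphi_0=0,\qquad
 \big(\varphi_0(0),\varphi_0'(0)\big)
 =\frac{(\alpha_0,-\beta_0)}{\alpha_0^2+\beta_0^2},
\end{equation}
so that $\Bscr_0\varphi_0=0$ and $\Cscr\varphi_0=1$. For $k\geq0$ let
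\[
 \varphi_k=V^k\varphi_0,\qquad a_k=\Bscr_1\varphi_k.
\]
For $k\geq1$ we have $\Ascr\varphi_k=\varphi_{k-1}$ and
$\varphi_k(0)=\varphi_k'(0)=0$. The first lemma is the usual Volterra
estimate, compare \cite[Proposition 2.5]{MRR}.

\begin{framed}
\begin{lemma}\label{lm:volt}
There is an $R>0$ such that, for all $g\in L^2$,
\begin{equation}\label{eq:volt}
 \|V^kg\|_{H^2}\leq\frac{R^k}{(k!)^2}\|g\|_{L^2}\quad(k\geq1),\qquad
 \|\varphi_k\|_{H^2}\leq\frac{R^{k+1}}{(k!)^2}\quad(k\geq0).
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
By variation of constants,
$Vg(x)=\int_0^xG(x,\tilde x)g(\tilde x)\dd\tilde x$, where
$G(\cdot,\tilde x)$ solves $\Ascr w=0$ with $w(\tilde x)=0$ and
$w'(\tilde x)=1/\theta(\tilde x)$. Gronwall's inequality gives a constant $K$
with $|G_x|\leq K$, and hence $|G(x,\tilde x)|\leq K|x-\tilde x|$. Thus $|Vg|$
and $|(Vg)'|$ are at most $K\|g\|_{L^2}$, and the equation $\Ascr Vg=g$ shows
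that $V:L^2\to H^2$ is bounded. Iterating the bound on $G$ gives, for
$k\geq1$,
\[
 |V^kg(x)|\leq K^k\int_0^x\frac{(x-\tilde x)^{2k-1}}{(2k-1)!}
 |g(\tilde x)|\dd\tilde x,\qquad\text{so}\qquad
 \|V^kg\|_{L^2}\leq\frac{K^k}{(2k)!}\|g\|_{L^2}
\]
by Young's inequality for convolutions. Consequently
$\|V^kg\|_{H^2}\leq cK^{k-1}\|g\|_{L^2}/(2k-2)!$. Since
$(2k-2)!\geq((k-1)!)^2\geq4^{-k}(k!)^2$, the first estimate follows. The second
follows by taking $g=\varphi_0$ and enlarging $R$.
\end{proof}

The next lemma recovers a state from the numbers that appear in
\eqref{eq:ends}.

\begin{framed}
\begin{lemma}\label{lm:taylor}
If $w$ satisfies \eqref{eq:adm}, then there is an $M_1>0$ such that
$|\Cscr\Ascr^kw|\leq M_1^{k+1}k!$ for all $k\geq0$, and
\begin{equation}\label{eq:taylor}
 w=\sum_{k=0}^\infty(\Cscr\Ascr^kw)\,\varphi_k\qquad\text{in }H^2.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
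Every $z\in H^2$ with $\Bscr_0z=0$ satisfies
\begin{equation}\label{eq:onestep}
 z=(\Cscr z)\varphi_0+V\Ascr z.
\end{equation}
Indeed, the difference of the two sides is annihilated by $\Bscr_0$ and
$\Cscr$, so it has zero Cauchy data at $0$, and it is also annihilated by
$\Ascr$. As $\varphi_0\neq0$, \eqref{eq:onestep} implies
$|\Cscr z|\leq c(\|z\|_{L^2}+\|\Ascr z\|_{L^2})$. Taking $z=\Ascr^kw$ and using
$k+1\leq2^k$ gives the first assertion. Applying \eqref{eq:onestep} to
$w,\Ascr w,\ldots,\Ascr^{N-1}w$ in turn gives
\[
 w=\sum_{k=0}^{N-1}(\Cscr\Ascr^kw)\,\varphi_k+V^N\Ascr^Nw.
\]
By \eqref{eq:adm} and \eqref{eq:volt}, the $H^2$ norm of the last term is at
most $R^NM^{N+1}/N!$, which tends to zero.
\end{proof}

\section{Semi-discretization as a shooting method}\label{sec4}

We first rewrite \eqref{eq:ode} so that its two boundary rows have the same
form as the others. Introduce $v_{n+1}$ and $p_{n+1}$ through
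\begin{equation}\label{eq:ghost}
 v_{n+1}=v_n+hp_{n+1},\qquad f_n=\alpha_1p_{n+1}+\beta_1v_{n+1}.
\end{equation}
These equations have a unique solution because $\alpha_1+h\beta_1\neq0$. Let
$\kappa_1=1-r_0$, $\kappa_n=1-r_1$ and $\kappa_j=1$ for $1<j<n$. Then
$\frac12\leq\kappa_j\leq1$.

\begin{framed}
\begin{lemma}\label{lm:euler}
Let $n\gg1$. A solution of \eqref{eq:ode} with flat output $y$ satisfies
\begin{equation}\label{eq:start}
 (v_1,p_1)=\frac{(\alpha_0-h\beta_0,\,-\beta_0)}
 {\alpha_0^2+\beta_0^2-h\alpha_0\beta_0}\,y
\end{equation}
and, for $1\leq j\leq n$,
\begin{equation}\label{eq:euler}
 p_{j+1}=p_j+\frac{h}{\kappa_j}\,
 \frac{\dot v_j-\lambda(x_j)v_j-\sigma(x_j)p_j}{\theta(x_j)},\qquad
 v_{j+1}=v_j+hp_{j+1}.
\end{equation}
\end{lemma}
\end{framed}

\begin{proof}
Equation \eqref{eq:start} restates $y=(\alpha_0-q_0\beta_0)v_1$ and
$p_1=q_0v_1$. For \eqref{eq:euler} it suffices to check that
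$h\Delta_j=\kappa_j(p_{j+1}-p_j)$. This is clear for $1<j<n$. For $j=1$ it
follows from the identity $2-4r_0=(1-r_0)(1+hq_0)$, as was noted in the proof
of \cite[Corollary 3.5]{CN}. For $j=n$, \eqref{eq:ghost} gives
$f_n=(\alpha_1+h\beta_1)p_{n+1}+\beta_1v_n$, and therefore
\[
 \frac{2hf_n}{3\alpha_1+2h\beta_1}=h(1-r_1)p_{n+1}+(1-3r_1)v_n.
\]
Hence $h^2\Delta_n=(1-r_1)(v_{n-1}-v_n+hp_{n+1})=h\kappa_n(p_{n+1}-p_n)$.
\end{proof}

When $\dot v_j=sv_j$, the recursion \eqref{eq:euler} is the semi-implicit
Euler method for the ODE $\Ascr\varphi=s\varphi$, with two of its steps
modified by a bounded factor. The following proposition, the only estimate on
the discretization that we need, comes from measuring the error of this
method.

\begin{framed}
\begin{proposition}\label{pr:main}
There is an $R_1>0$, independent of $n$ and $k$, such that
\begin{equation}\label{eq:coef}
 |a_{n,k}-a_k|\leq h\,\frac{R_1^{k+1}}{(k!)^2}
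 \qquad\forall\,k\geq0,\quad\forall\,n\gg1.
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
Let $\rho\geq1$ and let $s$ be a complex number with $|s|=\rho^2$. The
constants $c$ below do not depend on $n$, $j$, $\rho$ or $s$. We absorb fixed
constants and fixed powers of $\rho$ into $e^{c\rho}$ by increasing $c$.

\smallskip\noindent
{\bf Step 1: the exact solution.} Let $\varphi=\sum_{k\geq0}s^k\varphi_k$. By
\eqref{eq:volt},
\[
 \|\varphi\|_{H^2}\leq R\sum_{k=0}^\infty
 \bigg(\frac{(\sqrt R\rho)^k}{k!}\bigg)^{2}\leq Re^{2\sqrt R\rho}.
\]
The function $\varphi$ solves $\Ascr\varphi=s\varphi$ with the Cauchy data in
\eqref{eq:phi0}, and $\Bscr_1\varphi=\sum_ka_ks^k$. Define
$F=((s-\lambda)\varphi-\sigma\varphi')/\theta$ at every point of $[0,1]$, so
that $\varphi''=F$ almost everywhere. The functions $1/\theta$, $\sigma$ and
$\lambda$ have bounded variation, and
$\|\varphi\|_{BV}+\|\varphi'\|_{BV}\leq c\|\varphi\|_{H^2}$. Therefore
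\begin{equation}\label{eq:F}
 \sup|\varphi'|+\|F\|_{BV}\leq e^{c\rho}.
\end{equation}

\smallskip\noindent
{\bf Step 2: local errors.} For $1\leq j\leq n$ let $I_j=[x_j,x_{j+1}]$ and
\[
 \xi_j=\frac{h}{\kappa_j}F(x_j)-\int_{I_j}F(x)\dd x,\qquad
 \eta_j=h\varphi'(x_{j+1})-\int_{I_j}\varphi'(x)\dd x.
\]
Then $|\xi_j|\leq h\Var_{I_j}F+h(\kappa_j^{-1}-1)\sup|F|$ and
$|\eta_j|\leq h^2\sup|F|$. The factor $\kappa_j^{-1}-1$ lies in $[0,1]$ and
vanishes unless $j=1$ or $j=n$. Summing over $j$ and using \eqref{eq:F} we get
\begin{equation}\label{eq:local}
 \sum_{j=1}^n\big(|\xi_j|+\rho|\eta_j|\big)\leq3\rho h\|F\|_{BV}
 \leq he^{c\rho}.
\end{equation}

\smallskip\noindent
{\bf Step 3: global error.} Take $y(t)=e^{st}$ in \eqref{eq:param}, which is
legitimate by linearity, and evaluate all the resulting functions at $t=0$.
Then $\dot v_j=sv_j$ and $f_n=\sum_ka_{n,k}s^k$. Let
$\epsilon_j=v_j-\varphi(x_j)$ and $\delta_j=p_j-\varphi'(x_j)$. From
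\eqref{eq:euler},
\[
 \delta_{j+1}=\delta_j+\frac{h}{\kappa_j}\,
 \frac{(s-\lambda(x_j))\epsilon_j-\sigma(x_j)\delta_j}{\theta(x_j)}+\xi_j,
 \qquad \epsilon_{j+1}=\epsilon_j+h\delta_{j+1}+\eta_j.
\]
We measure the error by $E_j=\rho|\epsilon_j|+|\delta_j|$. With this weight
the growth rate is of order $\rho$ rather than $\rho^2$. Indeed,
$|s-\lambda|\leq c\rho^2$, so the first equation gives
$|\delta_{j+1}|\leq|\delta_j|+c\rho hE_j+|\xi_j|$. The second then gives
\[
 E_{j+1}\leq\rho|\epsilon_j|+(1+\rho h)|\delta_{j+1}|+\rho|\eta_j|
 \leq e^{c\rho h}\big(E_j+|\xi_j|+\rho|\eta_j|\big).
\]
By \eqref{eq:phi0} and \eqref{eq:start}, $(v_1,p_1)$ is within $ch$ of
$(\varphi(0),\varphi'(0))$. By \eqref{eq:F}, the latter is within
$he^{c\rho}$ of $(\varphi(h),\varphi'(h))$. Thus $E_1\leq he^{c\rho}$.
Iterating at most $n$ times, and using $nh<1$ and \eqref{eq:local}, we obtain
\begin{equation}\label{eq:global}
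 E_j\leq he^{c\rho},\qquad 1\leq j\leq n+1.
\end{equation}

\smallskip\noindent
{\bf Step 4: Cauchy's inequality.} Since $x_{n+1}=1$, \eqref{eq:ghost} and
\eqref{eq:global} give
\[
 \bigg|\sum_{k=0}^\infty(a_{n,k}-a_k)s^k\bigg|=|f_n-\Bscr_1\varphi|
 =|\alpha_1\delta_{n+1}+\beta_1\epsilon_{n+1}|\leq he^{c\rho}
\]
on the whole circle $|s|=\rho^2$. The series is an entire function of $s$, so
$|a_{n,k}-a_k|\leq he^{c\rho}\rho^{-2k}$ for every $\rho\geq1$. Choosing
$\rho=k+1$ and using $k!\leq(k+1)^k$ gives \eqref{eq:coef} with $R_1=e^c$.
\end{proof}

\section{Motion planning}\label{sec5}

It remains to construct the flat output and sum the series. We use two
classical facts about Gevrey functions of order $\alpha>1$, see
\cite[Section 1.4]{Rod}. For each $\Gamma>0$ there is such a function $\chi$
on $\rline$ which equals $1$ near $0$ and is supported in $[-\Gamma,\Gamma]$.
The product of $\chi$ and a function analytic near $[-\Gamma,\Gamma]$,
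extended by zero, is again of Gevrey order $\alpha$.

\begin{framed}
\begin{proposition}\label{pr:y}
Let $T$, $u_0$ and $u_T$ be as in Problem \ref{prob}. For every $\alpha>1$
there is a $y\in G_\alpha[0,T]$ satisfying \eqref{eq:ends}.
\end{proposition}
\end{framed}

\begin{proof}
By Lemma \ref{lm:taylor}, the two series
$Y_\tau(t)=\sum_k(\Cscr\Ascr^ku_\tau)t^k/k!$, $\tau\in\{0,T\}$, have positive
radii of convergence. Take $\Gamma>0$ smaller than $T$ and both radii, take
$\chi$ as above, and let $y(t)=(\chi Y_0)(t)+(\chi Y_T)(t-T)$. Then
$y\in G_\alpha[0,T]$, and $y(t)=Y_\tau(t-\tau)$ for $t$ near $\tau$. This gives
\eqref{eq:ends}.
\end{proof}

The following theorem contains \cite[Theorem 5.4]{CN}, whose convergence
statement is implied by the case $m=1$ of \eqref{eq:rate}.

\begin{framed}
\begin{theorem}\label{th:main}
Let the coefficients in \eqref{eq:pde}-\eqref{eq:bc} be as in Section
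\ref{sec2}, let $T$, $u_0$ and $u_T$ be as in Problem \ref{prob}, and let
$1<\alpha<2$. There is a $y\in G_\alpha[0,T]$ satisfying \eqref{eq:ends}. For
any such $y$, define $f_n$ by \eqref{eq:param}. Then
$f=\sum_{k\geq0}a_ky^{(k)}$ belongs to $C^\infty[0,T]$, and for each $m\geq0$
there is a constant $C_m$, independent of $n$, such that
\begin{equation}\label{eq:rate}
 \|f_n-f\|_{C^m[0,T]}\leq C_mh\qquad\forall\,n\gg1.
\end{equation}
The state trajectory $u$ of \eqref{eq:pde}-\eqref{eq:bc} with initial state
$u_0$ and input $f$ satisfies $u(T)=u_T$.
\end{theorem}
\end{framed}

\begin{proof}
Proposition \ref{pr:y} provides $y$. For any $y\in G_\alpha[0,T]$, $r>0$ and
$m\geq0$,
\begin{equation}\label{eq:sum}
 \sum_{k=0}^\infty\frac{r^{k+1}}{(k!)^2}\|y^{(k+m)}\|_{C[0,T]}
 \leq\sum_{k=0}^\infty\frac{r^{k+1}D^{k+m+1}((k+m)!)^\alpha}{(k!)^2}<\infty,
\end{equation}
because the ratio of consecutive terms on the right is
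$rD(k+m+1)^\alpha/(k+1)^2$, which tends to zero. By \eqref{eq:volt} and
\eqref{eq:sum} with $r=R$, the series
\[
 z(t)=\sum_{k=0}^\infty y^{(k)}(t)\,\varphi_k
\]
converges in $C^m([0,T];H^2)$ for every $m$. We may therefore apply
${\rm d}/{\rm d}t$, $\Ascr$, $\Bscr_0$ and $\Bscr_1$ term by term, which gives
\[
 \dot z=\Ascr z,\qquad \Bscr_0z=0,\qquad \Bscr_1z=f.
\]
In particular $f\in C^\infty[0,T]$. By \eqref{eq:ends} and \eqref{eq:taylor},
$z(0)=u_0$ and $z(T)=u_T$.

The function $w=z-\nu f$ is smooth with values in $\Dscr(\Ascr)$ and satisfies
$\dot w-\Ascr w=\Ascr\nu f-\nu\dot f$. Integrating the derivative of
$t'\mapsto\tline_{t-t'}w(t')$ over $[0,t]$ shows that $z$ is given by
\eqref{eq:mild}. Hence $u=z$ and $u(T)=u_T$.

Finally, $f_n-f=\sum_k(a_{n,k}-a_k)y^{(k)}$. So \eqref{eq:rate} follows from
\eqref{eq:coef} and \eqref{eq:sum} with $r=R_1$.
\end{proof}

\begin{remark}
The proof also controls the discrete states. In Step 3 of the proof of
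Proposition \ref{pr:main} we have
$\epsilon_j=\sum_k(d_{j,k}-\varphi_k(x_j))s^k$. Applying Step 4 to
$\epsilon_j$ shows that $d_{j,k}-\varphi_k(x_j)$ obeys a bound of the form
\eqref{eq:coef}, uniformly in $j$. In the setting of Theorem \ref{th:main},
\eqref{eq:sum} then gives
\[
 \max_{1\leq j\leq n}\ \sup_{t\in[0,T]}|v_j(t)-u(x_j,t)|=O(h).
\]
The cases $t=0$ and $t=T$ recover \cite[Theorem 4.3]{CN}, the comparison of the
endpoint states. Moreover, by \eqref{eq:mild} and \eqref{eq:rate}, applying
$f_n$ instead of $f$ to the PDE produces a final state within $O(h)$ of $u_T$
in $L^2$.
\end{remark}

\section{Example}\label{sec6}

The order in \eqref{eq:rate} cannot be improved, even for constant
coefficients. Take $\theta=1$, $\sigma=-1$, $\lambda=0$,
$\alpha_0=\alpha_1=0$, $\beta_0=-1$ and $\beta_1=1$. Then
$\varphi_0(x)=e^x-1$ is a steady state. For $u_0=u_T=\varphi_0$ the flat
output $y\equiv1$ satisfies \eqref{eq:ends}, and $f=a_0=e-1$. Here every
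$\kappa_j$ equals $1$, so Lemma \ref{lm:euler} gives $(v_1,p_1)=(h,1)$ and
$p_{j+1}=(1+h)p_j$. Hence
\[
 f_n=v_{n+1}=h\sum_{j=0}^n(1+h)^j=(1+h)^{1/h}-1,\qquad
 f-f_n=\frac e2\,h+O(h^2).
\]

\end{document}
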